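\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\Ez}{\mathcal{E}_{\bm z}}
\newcommand{\x}{{\bm x}}
\newcommand{\Krein}{Kre\u{\i}n}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

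\title{\bf Analysis of All Reproducing Kernel \Krein{} Spaces of a Given Kernel:\\ Intersection, Union, and Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, we ask which functions belong to a reproducing kernel \Krein{} space (RKKS) of a given indefinite kernel. Error bounds assume that the target lies in ``the'' RKKS, although one kernel can have many. We answer the question for differences of continuous positive definite kernels on a compact metric space. If the positive or the negative index is finite, the space is known to be unique. Otherwise, we prove that the intersection of all the spaces is the $\ell^1$ space of kernel integrals of finite measures, while their union is the uniform closure of the span of the kernel. For a universal kernel, the union thus contains every continuous function. For a function in the union but not in the intersection, the regularizer $\langle f,f\rangle$ can be given any real value without increasing the capacity exponent. We also characterize the subspaces that an RKKS of the kernel can contain or avoid, and identify the $\ell^1$ norm as the supremum of the normalized associated Hilbert norms. For least squares over the span of the data, the Hilbert space rate holds when one index is finite. For every other universal kernel, the same assumptions allow arbitrarily slow convergence.
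\end{abstract}

\section{Introduction}

Kernel methods rest on the fact that a positive definite (PD) kernel has exactly one reproducing kernel Hilbert space (RKHS). The usual conditions of learning theory \cite{CZ07}, namely that the target lies in the space and that the unit ball has small covering numbers, are therefore conditions on the kernel and the target. Many similarity measures used in practice are indefinite \cite{ST15}, for example the \textit{tanh} kernel, the \textit{log} kernel, and differences of Gaussians.

Such kernels are usually treated in a reproducing kernel \Krein{} space (RKKS), either by stabilization \cite{OMCS04,LCO16} or by constrained minimization \cite{OG18}. Liu, Shi, Huang, Yang and Suykens \cite{LSH21} began the approximation analysis of least squares in this setting. They assume that the target belongs to the RKKS, and they impose a capacity condition that they justify by the smoothness of the kernel. They also remark that different decompositions of the space give equivalent norms but may not give the same rates.

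In operator theory, it has been known since Schwartz \cite{Sch64} that an indefinite kernel can have several RKKSs; see also \cite{Alp91}. Uniqueness is characterized by a one-sided spectral gap of a Gram operator \cite{Har92,CG97}, and \'Curgus and Langer \cite{CL03} study the resulting non-unique completions. We refer to \cite{Ghe13} for a survey. In machine learning, non-uniqueness has been regarded as atypical \cite{DMOS23}. These results leave the meaning of the assumptions in \cite{LSH21} open, for two reasons. First, they decide whether a second space exists, but not whether a \emph{given} target belongs to one of the spaces, or to all of them. Second, they do not compare the regularizers or the covering numbers of the different spaces.

In this paper, we therefore ask: \emph{which functions belong to some RKKS of a given kernel, and which belong to every one?} Suppose that both indices of the kernel are infinite. We show that a function belongs to every RKKS exactly when it lies in the $\ell^1$ space that underlies coefficient-based regularization \cite{SFZ11,SZH13}, taken in its measure-valued form \cite{Bac17}. It belongs to some RKKS exactly when it is a uniform limit of kernel expansions. Both statements follow from a characterization of the subspaces that an RKKS of the kernel can avoid or contain. We then determine how far the regularizer and the capacity can vary, and obtain a dichotomy for learning rates. To our knowledge, neither the intersection nor the union has been identified before.

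Section~\ref{sec:pre} collects the facts on RKKSs that we use, and Section~\ref{sec:main} states the problem and the results. Section~\ref{sec:rot} constructs small changes of a fundamental decomposition. Section~\ref{sec:proof} iterates them to prove the main results. Section~\ref{sec:ex} treats concrete kernels, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $X$ be a compact metric space, $C(X)$ the space of real continuous functions, and $\cM(X)=C(X)^*$ the space of finite signed measures with the total variation norm. We write $\mu(f)=\int f\,\mathrm d\mu$, $(v\otimes v)(\x,\x')=v(\x)v(\x')$, and $B_E$ for the closed unit ball of a Hilbert space $E$. All kernels are real, symmetric and continuous. For a kernel $k$, put
\[
L_k\mu=\int_X k(\cdot,\x)\,\mathrm d\mu(\x),\qquad k(\mu,\nu)=\nu(L_k\mu).
\]
A measure $\mu$ is \emph{neutral} if $k(\mu,\mu)=0$.

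\begin{definition}(indices)
The index $\ind_\pm(k)$ is the supremum of the dimensions of the subspaces of $\cM(X)$ on which $\pm k(\mu,\mu)$ is positive definite. The kernel is \emph{fully indefinite} if both indices are infinite.
\end{definition}
Equivalently, $\ind_\pm(k)$ is the supremum of the number of positive, respectively negative, eigenvalues of the kernel matrices of $k$.

\begin{definition}(RKKS and associated norm \cite{Bog74,OMCS04})
Let $\cH_\pm$ be RKHSs with continuous kernels $k_\pm$ and $\cH_+\cap\cH_-=\{0\}$. The space $\cH=\cH_+\oplus\cH_-$ with
\[
\langle f,h\rangle_{\cH}=\langle f_+,h_+\rangle_{\cH_+}-\langle f_-,h_-\rangle_{\cH_-}
\]
is an RKKS of the kernel $k=k_+-k_-$, and the splitting is a \emph{fundamental decomposition}. The \emph{associated norm} and \emph{associated kernel} are given by $\|f\|_{\bar\cH}^2=\|f_+\|_{\cH_+}^2+\|f_-\|_{\cH_-}^2$ and $\bar k=k_++k_-$.
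\end{definition}
An RKKS always comes with a fundamental decomposition in this paper. We denote the unit ball of its associated norm by $B_\cH$ and put $\kappa_\cH=\sup_\x\bar k(\x,\x)^{1/2}$. By the Arzel\`a--Ascoli theorem, continuity of $k_\pm$ is equivalent to compactness of $B_\cH$ in $C(X)$. So these are exactly the spaces whose unit balls have finite covering numbers in $C(X)$. Another fundamental decomposition of the same space gives an equivalent norm, by the closed graph theorem.

\begin{proposition}\label{prop:unique}(uniqueness, see \cite[Theorem 5.1]{Ghe13})
If $k$ is not fully indefinite, any two RKKSs of $k$ have the same elements and the same indefinite inner product.
\end{proposition}

\begin{definition}(realization)
A realization $(\Lambda,J)$ of $k$ on a Hilbert space $E$ consists of a compact injective operator $\Lambda:E\to C(X)$ and an operator $J=J^*=J^{-1}$ on $E$ such that $L_k=\Lambda J\Lambda^*$.
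\end{definition}
A realization defines the RKKS $\cH=\Lambda E$, with $\langle\Lambda a,\Lambda b\rangle_\cH=\langle Ja,b\rangle$, $\|\Lambda a\|_{\bar\cH}=\|a\|$ and $\kappa_\cH=\|\Lambda\|$. Every RKKS arises in this way from its inclusion into $C(X)$. Injectivity of $\Lambda$ is equivalent to density of the range of $\Lambda^*:\cM(X)\to E$. As $\Lambda^*$ is compact, $E$ is separable. We say that an RKKS $\cG$ is \emph{isometrically contained} in $\cH$ if $\cG\subseteq\cH$ and the two indefinite inner products agree on $\cG$.

The following facts are standard \cite{Sch64,Ghe13}. We include proofs because we need control of the unit balls.

\begin{lemma}\label{lem:basic}
Let $(\Lambda,J)$ realize an RKKS $\cH$ of $k$, and let $\cG$ be an RKKS of a kernel $g$.\\
i) For $\mu\in\cM(X)$ and $f\in\cH$, we have $L_k\mu\in\cH$, $\|L_k\mu\|_{\bar\cH}=\|\Lambda^*\mu\|$ and $\langle f,L_k\mu\rangle_\cH=\mu(f)$. The functions $k(\x,\cdot)$ span a dense subspace of $\cH$, and $\dim\cH_\pm=\ind_\pm(k)$.\\
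ii) If $L_{k_1}=\Lambda_1A\Lambda_1^*$ with $\Lambda_1:E_1\to C(X)$ compact and $A$ bounded and self-adjoint, then $k_1$ has an RKKS whose unit ball lies in $\|A\|^{1/2}\Lambda_1B_{E_1}$.\\
iii) If $\cH\cap\cG=\{0\}$, then the orthogonal sum $\cH\oplus\cG$ is an RKKS of $k+g$.\\
iv) If $\cG$ is isometrically contained in $\cH$, then $k-g$ has an RKKS $\cH'$ with $\cH'\cap\cG=\{0\}$.
\end{lemma}
\begin{proof}
\textit{i)} The identities follow from $L_k\mu=\Lambda(J\Lambda^*\mu)$. The vectors $\Lambda^*\delta_\x$ are total because $\Lambda$ is injective. Next, $k(\mu,\mu)=\langle J\Lambda^*\mu,\Lambda^*\mu\rangle$. A subspace on which $\pm J$ is positive projects injectively into $E_\pm=\ker(J\mp I)$. Conversely, a finite orthonormal system in $E_\pm$ can be approximated from the range of $\Lambda^*$. This identifies the indices.

\textit{ii)} After compressing $A$ to $(\ker\Lambda_1)^\perp$, we may assume that $\Lambda_1$ is injective. Then $(\Lambda_1|A|^{1/2},\sgn A)$ is a realization on $(\ker A)^\perp$.

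\textit{iii)} Take the direct sum of the two realizations.

\textit{iv)} Let $(\Gamma,J_\cG)$ realize $\cG$. The closed graph theorem gives a bounded $V$ with $\Gamma=\Lambda V$, and isometry means $V^*JV=J_\cG$. Put $A=J-VJ_\cG V^*$. Then $L_{k-g}=\Lambda A\Lambda^*$ and $V^*JA=0$. The self-adjoint operator $A$ thus has its range in $E_1=\ker(V^*J)$, and \textit{ii)} gives an RKKS of $k-g$ inside $\Lambda E_1$. Finally, $Vb\in E_1$ forces $J_\cG b=0$, so $\Lambda E_1\cap\cG=\{0\}$.
\end{proof}

\section{Problem Setting and Main Results}\label{sec:main}

\subsection{Problem setting}

Denote by $\fK(k)$ the family of all RKKSs of $k$. Two function spaces are defined by the kernel alone:
\[
\cP_k=\{L_k\mu:\mu\in\cM(X)\},\qquad \cC_k=\text{the closure of }\spn\{k(\x,\cdot):\x\in X\}\text{ in }C(X).
\]
The first carries the norm $\|f\|_{\ell^1}=\inf\{\|\mu\|:L_k\mu=f\}$, which we set to $\infty$ outside $\cP_k$. The sets $\{L_k\mu:\|\mu\|\le t\}$ are compact in $C(X)$, by weak$^*$ compactness and equicontinuity. The kernel is \emph{universal} if $\cC_k=C(X)$. In that case $L_k$ is injective, and $\|\sum_i\alpha_ik(\x_i,\cdot)\|_{\ell^1}=\sum_i|\alpha_i|$ for distinct points $\x_i$. Lemma~\ref{lem:basic} gives
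\begin{equation}\label{eq:sandwich}
\cP_k\subseteq\cH\subseteq\cC_k\qquad\text{for every }\cH\in\fK(k).
\end{equation}
Our question is whether the kernel imposes any further restriction.

For the learning problem, let $(\x_i,y_i)_{i\ge1}$ be drawn independently from a distribution $\rho$ on $X\times[-M,M]$, where $M\ge1$. Its marginal is $\rho_X$, its regression function is $f_\rho$, and $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. Let $\pi_M$ clip values to $[-M,M]$, and put
\[
\Ez(f)=\frac1m\sum_{i=1}^m(f(\x_i)-y_i)^2,\qquad V_m=\spn\{k(\x_1,\cdot),\dots,k(\x_m,\cdot)\}.
\]
All estimators in \cite{LSH21} take values in $V_m$. The one regularized by the associated norm is
\begin{equation}\label{eq:est}
\bar f_{\bm z,\lambda}=\argmin\Big\{\Ez(f)+\lambda\|f\|_{\bar\cH}^2:\ f\in V_m,\ \frac1m\sum_{i=1}^mf(\x_i)^2\le r^2\Big\}.
\end{equation}

\subsection{Main results}

\begin{assumption}\label{a:ex}(existence)
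The kernel $k$ has an RKKS, denoted by $\cH_0$.
\end{assumption}
\noindent{\bf Remark:} By Lemma~\ref{lem:basic}~\textit{ii)}, this holds exactly when $k$ is a difference of two continuous PD kernels.

\begin{assumption}\label{a:ind}(indices)
The kernel $k$ is fully indefinite.
\end{assumption}
\noindent{\bf Remark:} This is the case not covered by Proposition~\ref{prop:unique}. It includes the Delta-Gauss kernel used in the experiments of \cite{LSH21}; see Section~\ref{sec:ex}.

Let $\cN(Q,\epsilon)$ be the least number of balls of radius $\epsilon$ in $C(X)$ that cover $Q$. We say that $\cH$ \emph{admits the capacity exponent} $s>0$ if $\log\cN(B_\cH,\epsilon)\le C_s\epsilon^{-s}$ for some $C_s$ and all $\epsilon>0$.

\begin{assumption}\label{a:cap}(capacity)
The space $\cH_0$ admits the capacity exponent $s$.
\end{assumption}
\noindent{\bf Remark:} Call $Z\subset C(X)$ \emph{negligible} if $\log\cN(Z,\epsilon)=\mathcal O(\log^2(1/\epsilon))$ as $\epsilon\to0$. Since $\cN(Q+Z,2\epsilon)\le\cN(Q,\epsilon)\cN(Z,\epsilon)$, adding a negligible set preserves every capacity exponent.

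Our main result shows that both inclusions in Eq.~\eqref{eq:sandwich} are the best possible.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:ex} and~\ref{a:ind},
\[
\bigcap_{\cH\in\fK(k)}\cH=\cP_k,\qquad\bigcup_{\cH\in\fK(k)}\cH=\cC_k .
\]
More precisely, the following statements hold.\\
i) If $f=L_k\mu$, then $\langle f,f\rangle_\cH=k(\mu,\mu)$ in every $\cH\in\fK(k)$.\\
ii) If $f\in\cC_k\setminus\cP_k$, then some RKKS of $k$ does not contain $f$. For every $t\in\R$, another RKKS $\cH$ of $k$ contains $f$ with $\langle f,f\rangle_\cH=t$. For $t=1$, one can also require $\|f\|_{\bar\cH}=1$ and $\kappa_\cH\le\kappa_{\cH_0}+3\|f\|_\infty$.\\
iii) The spaces in ii) can be chosen to admit every capacity exponent that $\cH_0$ admits.
\end{theorem}

Theorem~\ref{thm:main} is the finite-dimensional case of a result on subspaces. For an RKKS $\cG$ with kernel $g$ and associated kernel $\bar g$, consider the condition
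\begin{equation}\label{eq:I}
k+c\,\bar g\ \text{ is fully indefinite for every }c\in\R.
\end{equation}

\begin{theorem}\label{thm:sub}
Under Assumptions~\ref{a:ex} and~\ref{a:ind}, let $\cG$ be any RKKS on $X$.\\
i) Some $\cH\in\fK(k)$ satisfies $\cH\cap\cG=\{0\}$ if and only if \eqref{eq:I} holds and $\cP_k\cap\cG=\{0\}$.\\
ii) If $k-g$ is fully indefinite, then $\cG$ is isometrically contained in some $\cH\in\fK(k)$ if and only if \eqref{eq:I} holds and $L_k\mu=L_g\mu$ whenever $L_k\mu\in\cG$. If $k-g$ is not fully indefinite, this happens if and only if the unique RKKS of $k-g$ meets $\cG$ only in $0$.\\
iii) Suppose that $\cG\subseteq\cC_k$ and that some RKKS of $k$ meets $\cG$ only in $0$. For every $\epsilon>0$, the space $\cG$ is then isometrically contained in some $\cH\in\fK(k)$ such that $\|\cdot\|_{\bar\cH}=\|\cdot\|_{\bar\cG}$ on $\cG$ and
\begin{equation}\label{eq:ball}
B_\cG\subseteq B_\cH\subseteq B_{\cH_0}+2B_\cG+Z,
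\end{equation}
where $Z$ is negligible and $\sup_{h\in Z}\|h\|_\infty\le\epsilon$.
\end{theorem}

Part \textit{iii)} places no condition on the inner product of $\cG$. It yields the following corollary.

\begin{corollary}\label{cor:cap}(range of the capacity)
Under Assumptions~\ref{a:ex}--\ref{a:cap}, for every $s'\ge s$ there is $\cH\in\fK(k)$ with $\log\cN(B_\cH,\epsilon)\asymp\epsilon^{-s'}$ as $\epsilon\to0$.
\end{corollary}

We next keep the space fixed and vary only its decomposition. It is known that the associated norm of a vector is unbounded over all decompositions \cite{SJK20}. Error bounds also involve $\kappa_\cH$, and once $\kappa_\cH$ is taken into account the $\ell^1$ norm appears.

\begin{theorem}\label{thm:norm}
Under Assumptions~\ref{a:ex} and~\ref{a:ind}, fix $\cH\in\fK(k)$. Let $\cH'$ range over the same space equipped with its different fundamental decompositions.\\
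i) For $f\in\cH$ and $R>\kappa_\cH$,
\[
\sqrt{R^2-\kappa_\cH^2}\;\|f\|_{\ell^1}\le\sup_{\cH':\,\kappa_{\cH'}\le R}\|f\|_{\bar\cH'}\le R\,\|f\|_{\ell^1},
\qquad\text{and}\qquad
\sup_{\cH'}\frac{\|f\|_{\bar\cH'}}{\kappa_{\cH'}}=\|f\|_{\ell^1}.
\]
ii) If $k$ is universal, every continuous PD kernel on $X$ is a uniform limit of positive multiples of associated kernels of the spaces $\cH'$.
\end{theorem}

Finally, we state the consequence for learning rates.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{a:ex} and~\ref{a:cap} hold, and take $\lambda=m^{-1/(1+s)}$.\\
i) Suppose that $k$ is not fully indefinite and that $\rho_X$ has full support. If $\cH\in\fK(k)$, $f_\rho\in\cH$ and $r\ge M$, then almost surely
\[
\|\pi_M(\bar f_{\bm z,\lambda})-f_\rho\|_\rho^2=\mathcal O\big(m^{-1/(1+s)}\big).
\]
ii) Suppose that $k$ is fully indefinite and universal, and fix a marginal $\rho_X$ without atoms. Let $\omega_m\to0$ be any positive sequence. Then there are $\cH\in\fK(k)$ admitting the capacity exponent $s$ with $\kappa_\cH\le\kappa_{\cH_0}+1$, and a target $f_\rho\in\cH$ with $\langle f_\rho,f_\rho\rangle_\cH=\|f_\rho\|_{\bar\cH}^2=1$ and $\|f_\rho\|_\infty\le1$, such that almost surely
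\[
\inf_{f\in V_m}\|\pi_M(f)-f_\rho\|_\rho^2\ge\omega_m\qquad\text{for all large }m.
\]
In contrast, the clipped minimizer of $\Ez(f)+\lambda\|f\|_{\bar\cH}^2$ over the whole of $\cH$ attains the rate in i).
\end{theorem}

\noindent{\bf Remark:} Table~\ref{tab} compares the two cases. We add three comments.\\
\textit{i)} The lower bound applies to every estimator with values in $V_m$, however it is tuned, and it holds without noise.\\
\textit{ii)} For the estimator \eqref{eq:est}, the RKHS rate is asserted for a general RKKS in \cite{LSH21} (see the second row of Table~1 there). The capacity condition is written there for the ball of an empirical seminorm, which is unbounded in $C(X)$ in infinite dimension. We read it for $B_\cH$, the ball of the regularizer. With this reading, Theorem~\ref{thm:rate} confirms a rate $m^{-1/(1+s)}$ for $f_\rho\in\cH$ when one index is finite. It shows that the assertion fails for every fully indefinite universal kernel. The regularization error in our example is at most $\lambda$, so the regularity exponent takes its best value $\beta=1$.\\
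\textit{iii)} By Theorems~\ref{thm:main} and~\ref{thm:norm}, asking the assumption $f_\rho\in\cH$ and the regularizer to be valid for all choices of the space and its decomposition leads exactly to $\ell^1$ coefficient regularization.

\begin{table}[t]
\centering
\caption{What an indefinite kernel determines about its RKKSs.}\label{tab}
\begin{tabular}{lll}
\toprule
 & one index finite & both indices infinite\\
\midrule
functions in every RKKS & $\cH_0$ & $\cP_k$\\
functions in some RKKS & $\cH_0$ & $\cC_k$\\
$\langle f,f\rangle_\cH$ for $f\notin\cP_k$ & determined by $k$ & any real number\\
order of $\log\cN(B_\cH,\epsilon)$ & determined by $k$ & $\epsilon^{-s'}$ for any $s'\ge s$\\
rate of \eqref{eq:est} for $f_\rho\in\cH$ & $m^{-1/(1+s)}$ & arbitrarily slow ($k$ universal)\\
\bottomrule
\end{tabular}
\end{table}

\section{Changing the Fundamental Decomposition}\label{sec:rot}

In this section, we develop two tools. The first is a hyperbolic rotation in a plane spanned by two neutral vectors. Such rotations are the classical source of inequivalent norms on an indefinite space (cf.\ \cite{Bog74,CL03}). What we need is that a rotation through a very large angle can be a very small perturbation of $\Lambda$.

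\begin{proposition}\label{prop:rot}
Let $(\Lambda,J)$ realize $\cH\in\fK(k)$, and fix $\theta>0$. For every neutral $\mu$ there is a realization $(\Lambda_\mu,J)$, defining the same functions and the same indefinite inner product, with the following properties.\\
i) $\|\Lambda_\mu^*\mu\|\le\theta$, $\rank(\Lambda_\mu-\Lambda)\le2$, and $\|\Lambda_\mu\|^2\le\|\Lambda\|^2+\theta^{-2}\|L_k\mu\|_\infty^2$.\\
ii) If $\mu_n$ are neutral and $\|L_k\mu_n\|_\infty\to0$, then $\|\Lambda_{\mu_n}-\Lambda\|\to0$.\\
iii) If $\mu_n$ are neutral and $L_k\mu_n\to v$ uniformly with $v\notin\cH$, then the associated kernels of $\Lambda_{\mu_n}$ converge uniformly to $\bar k+\theta^{-2}v\otimes v$.
\end{proposition}
\begin{proof}
Let $p=\|\Lambda^*\mu\|$. If $p\le\theta$, take $\Lambda_\mu=\Lambda$. Otherwise put $u=\Lambda^*\mu/p$ and $w=Ju$. These are unit vectors with $\langle u,w\rangle=k(\mu,\mu)/p^2=0$, and $\Lambda w=L_k\mu/p$. Define
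\[
Uu=\frac\theta p\,u,\qquad Uw=\frac p\theta\,w,\qquad U=I\ \text{ on }\{u,w\}^\perp .
\]
Then $U$ is self-adjoint and invertible. Since $J$ exchanges $u$ and $w$ and preserves $\{u,w\}^\perp$, we have $UJU=J$. Hence $\Lambda_\mu=\Lambda U$ realizes the same functions with the same indefinite inner product. Also $\Lambda_\mu^*\mu=\theta u$, and $\Lambda_\mu-\Lambda$ has rank at most two. The new associated kernel $\bar k_\mu$ is the kernel of $\Lambda U^2\Lambda^*$, and we obtain
\begin{align}
\bar k_\mu&=\bar k+\Big(1-\frac{\theta^2}{p^2}\Big)\Big(\theta^{-2}L_k\mu\otimes L_k\mu-\Lambda u\otimes\Lambda u\Big),\label{eq:kbar}\\
\|\Lambda_\mu-\Lambda\|&\le\|\Lambda u\|_\infty+\theta^{-1}\|L_k\mu\|_\infty.\label{eq:diff}
\end{align}
Evaluating Eq.~\eqref{eq:kbar} on the diagonal completes the proof of \textit{i)}.

Consider now a sequence with $p_n>\theta$ and $\|\Lambda w_n\|_\infty\to0$. The unit vectors $w_n$ tend weakly to zero, because $\Lambda^*$ has dense range. So do $u_n=Jw_n$, and compactness of $\Lambda$ gives $\|\Lambda u_n\|_\infty\to0$.

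In \textit{ii)}, only the indices with $p_n>\theta$ matter. For them $\|\Lambda w_n\|_\infty\le\|L_k\mu_n\|_\infty/\theta\to0$, and Eq.~\eqref{eq:diff} applies. In \textit{iii)}, we have $p_n=\|L_k\mu_n\|_{\bar\cH}\to\infty$, because $B_\cH$ is closed in $C(X)$ and $v\notin\cH$. Again $\|\Lambda w_n\|_\infty\to0$, and Eq.~\eqref{eq:kbar} applies.
\end{proof}

The second tool supplies neutral measures. This is where the infinite indices enter.

\begin{proposition}\label{prop:neutral}
Let $(\Gamma,J_\cG)$ realize an RKKS $\cG$ that satisfies \eqref{eq:I}. Then the neutral measures are dense in $\cM(X)$ for the seminorm $|\nu|_*=\|L_k\nu\|_\infty+\|\Gamma^*\nu\|$.
\end{proposition}
\begin{proof}
{\bf Step 1: Small measures with $k(\nu,\nu)=\pm1$.}
Fix $\eta>0$ and put $t=1/(2\eta)$. Since $k$ and $\bar g$ are continuous, there is a finite set $X_0\subset X$ such that every $\x\in X$ has some $\x'\in X_0$ with $|\delta_\x-\delta_{\x'}|_*\le\eta$. Since $\ind_+(k-t\bar g)>|X_0|$, there is $\nu$ with
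\[
k(\nu,\nu)>t\,\|\Gamma^*\nu\|^2,\qquad L_k\nu=0\ \text{ on }X_0 .
\]
Put $a=\|L_k\nu\|_\infty$ and $b=\|\Gamma^*\nu\|$. Take $\x$ with $|L_k\nu(\x)|=a$, and choose the sign of $\sigma=\pm(\delta_\x-\delta_{\x'})$ so that $k(\nu,\sigma)=a$. We have $|k(\sigma,\sigma)|\le2\|L_k\sigma\|_\infty\le2\eta$. Therefore $\nu'=\nu+ta\sigma$ satisfies
\[
k(\nu',\nu')>tb^2+2ta^2-2\eta t^2a^2=t(a^2+b^2),\qquad
|\nu'|_*\le\tfrac32a+b\le2\sqrt{a^2+b^2}.
\]
Normalizing $\nu'$ gives $\nu_+$ with $k(\nu_+,\nu_+)=1$ and $|\nu_+|_*\le\sqrt{8\eta}$. The same argument for $-k$ gives $\nu_-$ with $k(\nu_-,\nu_-)=-1$ and $|\nu_-|_*\le\sqrt{8\eta}$.

\noindent{\bf Step 2: Correction.}
Let $q=k(\mu,\mu)\neq0$, and choose $\nu\in\{\nu_+,\nu_-\}$ with $k(\nu,\nu)=-\sgn q$. The roots of the quadratic $\zeta\mapsto k(\mu+\zeta\nu,\mu+\zeta\nu)$ have product $-|q|<0$. So they are real, and one of them satisfies $|\zeta|\le\sqrt{|q|}$. The neutral measure $\mu+\zeta\nu$ lies within $\sqrt{8\eta|q|}$ of $\mu$, and $\eta$ is arbitrary.
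\end{proof}
\noindent{\bf Remark:} Under Assumption~\ref{a:ind}, condition \eqref{eq:I} holds for every finite-dimensional $\cG$. Indeed, the forms of $k+c\bar g$ and $k$ agree on the annihilator of $\cG$, which has finite codimension.

\section{Framework of proofs}\label{sec:proof}

Each rotation leaves the function space unchanged, but a limit of rotations need not. In Section~\ref{sec:excl} we use this to remove a subspace $\cG$ from an RKKS. In Section~\ref{sec:incl} we insert $\cG$ into an RKKS of $k$ by removing it from an RKKS of $k-g$. Sections~\ref{sec:reg} and~\ref{sec:rates} treat the regularizer and the learning rates.

\subsection{Exclude a Subspace}\label{sec:excl}

\begin{proposition}\label{prop:excl}
Let $\cH_1\in\fK(k)$, and let $\cG$ satisfy \eqref{eq:I} and $\cP_k\cap\cG=\{0\}$. For every $\epsilon>0$ there is $\cH\in\fK(k)$ with $\cH\cap\cG=\{0\}$ and $B_\cH\subseteq B_{\cH_1}+Z$, where $Z$ is negligible and $\sup_{h\in Z}\|h\|_\infty\le\epsilon$.
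\end{proposition}
\begin{proof}
Let $(\Lambda_0,J)$ realize $\cH_1$ on $E$, and let $(\Gamma,J_\cG)$ realize $\cG$ on $F$.

\noindent{\bf Step 1: Measures that detect $\cG$.}
We claim that for each $b\in F$ there are neutral measures $\mu^{(j)}$ with
\begin{equation}\label{eq:detect}
\|L_k\mu^{(j)}\|_\infty\to0,\qquad\Gamma^*\mu^{(j)}\to b .
\end{equation}
Suppose that $(\nu,b')\in\cM(X)\times F$ annihilates the subspace $\{(L_k\mu,\Gamma^*\mu):\mu\in\cM(X)\}$ of $C(X)\times F$. Then $\mu(L_k\nu+\Gamma b')=0$ for all $\mu$. Hence $\Gamma b'=-L_k\nu\in\cP_k\cap\cG$, and $b'=0$. By the Hahn--Banach theorem, $(0,b)$ lies in the closure of this subspace. Proposition~\ref{prop:neutral} allows us to take the approximating measures neutral.

\noindent{\bf Step 2: Iteration.}
Let the sequence $(a_n,b_n)_{n\ge1}$ visit every point of a countable dense subset of $E\times F$ infinitely often, and set $\epsilon_1=\epsilon/2$. Suppose that a realization $(\Lambda_{n-1},J)$ of $k$ and a number $\epsilon_n>0$ are given. Take the measures in Eq.~\eqref{eq:detect} for $b=b_n$, and apply Proposition~\ref{prop:rot} to $\Lambda_{n-1}$ with $\theta=1/n$. For $j$ large, we obtain a measure $\mu_n=\mu^{(j)}$ and a realization $(\Lambda_n,J)$ with
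\[
\rank(\Lambda_n-\Lambda_{n-1})\le2,\quad\|\Lambda_n-\Lambda_{n-1}\|\le\epsilon_n,\quad\|\Lambda_n^*\mu_n\|\le\frac1n,\quad\|\Gamma^*\mu_n-b_n\|\le\frac1n .
\]
Since $\Lambda_n^*$ has dense range, we can choose $\nu_n$ with $\|\Lambda_n^*\nu_n-a_n\|\le1/n$. We then set
\[
\epsilon_{n+1}=\frac12\min\Big\{\epsilon_n,\ \frac1{n(1+\|\mu_n\|+\|\nu_n\|)}\Big\}.
\]

\noindent{\bf Step 3: The limit.}
The operators $\Lambda_n$ converge in norm to a compact operator $\Lambda$ with $\Lambda J\Lambda^*=L_k$, and $\|\Lambda-\Lambda_n\|\le2\epsilon_{n+1}\le2^{-n}\epsilon$. Hence
\[
\|\Lambda^*\nu_n-a_n\|\le\frac2n,\qquad\|\Lambda^*\mu_n\|\le\frac2n .
\]
The first inequality shows that $\Lambda^*$ has dense range. So $\Lambda$ is injective and $\cH=\Lambda E\in\fK(k)$. If $\Lambda a=\Gamma b$, then $\langle a,\Lambda^*\mu_n\rangle=\langle b,\Gamma^*\mu_n\rangle$, and therefore $|\langle b,b_n\rangle|\le(2\|a\|+\|b\|)/n$. Thus $b$ is orthogonal to a dense set, which proves $\cH\cap\cG=\{0\}$.

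Finally, put $Z=(\Lambda-\Lambda_0)B_E$. Then $B_\cH\subseteq B_{\cH_1}+Z$, and the elements of $Z$ have norm at most $\epsilon$. The set $Z$ lies within $2^{-n}\epsilon$ of $(\Lambda_n-\Lambda_0)B_E$, which is contained in a ball of radius $\epsilon$ in a space of dimension at most $2n$. The volume bound gives $\cN(Z,2^{1-n}\epsilon)\le(1+2^{n+1})^{2n}$, so $Z$ is negligible.
\end{proof}

\subsection{Include a Subspace}\label{sec:incl}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
\textit{i)} Sufficiency is Proposition~\ref{prop:excl}. Conversely, let $\cH\cap\cG=\{0\}$. Then $\cP_k\cap\cG=\{0\}$ by Eq.~\eqref{eq:sandwich}. For $c\neq0$, the space $\cG$ with the form $c^{-1}\langle\cdot,\cdot\rangle_{\bar\cG}$ is an RKKS of $c\bar g$. Its orthogonal sum with $\cH$ is an RKKS of $k+c\bar g$ whose positive and negative parts both have infinite dimension. Lemma~\ref{lem:basic}~\textit{i)} gives \eqref{eq:I}.

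\textit{ii)} Let $(\Lambda_0,J)$ and $(\Gamma,J_\cG)$ realize $\cH_0$ and $\cG$. Apply Lemma~\ref{lem:basic}~\textit{ii)} with $\Lambda_1(a,b)=\Lambda_0a+\Gamma b$ and $A=J\oplus(-J_\cG)$. This gives
\begin{equation}\label{eq:H1}
\cH_1\in\fK(k-g)\quad\text{with}\quad B_{\cH_1}\subseteq B_{\cH_0}+B_\cG .
\end{equation}
By Lemma~\ref{lem:basic}~\textit{iii)} and \textit{iv)}, $\cG$ is isometrically contained in an RKKS of $k$ if and only if some RKKS of $k-g$ meets $\cG$ only in $0$. If $k-g$ is not fully indefinite, Proposition~\ref{prop:unique} finishes the proof.

Otherwise we apply \textit{i)} to the kernel $k-g$ and translate the two conditions. As quadratic forms, $-\bar g\le g\le\bar g$, and so
\[
k+(c-1)\bar g\ \le\ k-g+c\bar g\ \le\ k+(c+1)\bar g\qquad\text{for all }c\in\R.
\]
The positive index is nondecreasing in the form and the negative index is nonincreasing. Hence \eqref{eq:I} holds for $k-g$ if and only if it holds for $k$. Moreover, $L_g\mu$ always lies in $\cG$. Thus $\cP_{k-g}\cap\cG=\{0\}$ says precisely that $L_k\mu\in\cG$ implies $L_k\mu=L_g\mu$.

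\textit{iii)} By \textit{i)}, condition \eqref{eq:I} holds, and $L_k\mu\in\cG$ implies $L_k\mu=0$. Such a measure $\mu$ annihilates $\cC_k\supseteq\cG$, so $L_g\mu=0$ as well. By the preceding paragraph, Proposition~\ref{prop:excl} applies to $k-g$ and the space in Eq.~\eqref{eq:H1}. It gives $\cH'\in\fK(k-g)$ with $\cH'\cap\cG=\{0\}$ and $B_{\cH'}\subseteq B_{\cH_0}+B_\cG+Z$. The space $\cH=\cH'\oplus\cG$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part \textit{i)} follows from Lemma~\ref{lem:basic}~\textit{i)}. Let $f\in\cC_k\setminus\cP_k$. The line $\cG=\R f$ satisfies \eqref{eq:I} and meets $\cP_k$ only in $0$. Proposition~\ref{prop:excl} with $\cH_1=\cH_0$ gives an RKKS of $k$ that omits $f$.

For $t\ne0$, put $\langle f,f\rangle_\cG=t$ and apply Theorem~\ref{thm:sub}~\textit{iii)}. When $t=1$, we get $\|f\|_{\bar\cH}=1$, and Eq.~\eqref{eq:ball} with $\epsilon=\|f\|_\infty$ gives the bound on $\kappa_\cH$.

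For $t=0$, note that $\cP_k+\R f$ is a countable union of compact sets, whereas $\cC_k$ is a Banach space of infinite dimension. By Baire's theorem there is $f'\in\cC_k\setminus(\cP_k+\R f)$. The plane $\cG=\spn\{f,f'\}$ meets $\cP_k$ only in $0$. Give it the inner product with $\langle f,f\rangle_\cG=\langle f',f'\rangle_\cG=0$ and $\langle f,f'\rangle_\cG=1$, and apply Theorem~\ref{thm:sub}~\textit{i)} and \textit{iii)}.

This proves \textit{ii)}, and together with Eq.~\eqref{eq:sandwich} it identifies the intersection and the union. Part \textit{iii)} holds because the unit ball of a finite-dimensional space is negligible.
\end{proof}

Corollary~\ref{cor:cap} requires a subspace $\cG$ with prescribed covering numbers, which is constructed in Appendix~\ref{app:cap}.

\subsection{Estimate the Regularizer}\label{sec:reg}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
\textit{i)} Lemma~\ref{lem:basic}~\textit{i)} gives $\|f\|_{\bar\cH'}\le\kappa_{\cH'}\|f\|_{\ell^1}$, which proves the upper bounds. For the lower bounds, let $0<t<\|f\|_{\ell^1}$. Separating $f$ from the compact convex set $\{L_k\nu:\|\nu\|\le t\}$, we find $\mu$ with $\mu(f)>t\|L_k\mu\|_\infty$. After rescaling,
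\[
\mu(f)>t,\qquad\|L_k\mu\|_\infty<1 .
\]
By Proposition~\ref{prop:neutral} with $\cG=\R f$, we can keep these strict inequalities and make $\mu$ neutral. Apply Proposition~\ref{prop:rot}~\textit{i)} with $\theta=(R^2-\kappa_\cH^2)^{-1/2}$. The resulting $\cH'$ satisfies $\kappa_{\cH'}\le R$ and
\[
t<\mu(f)\le\|f\|_{\bar\cH'}\|\Lambda_\mu^*\mu\|\le\theta\|f\|_{\bar\cH'} .
\]
Letting $t\uparrow\|f\|_{\ell^1}$ gives the first lower bound. Dividing it by $R$ and letting $R\to\infty$ gives the equality.

\textit{ii)} Let $\mathcal A$ be the uniform closure of the set of associated kernels of the spaces $\cH'$. By universality and Proposition~\ref{prop:neutral} with $\cG=\{0\}$, every $v\in C(X)$ is a uniform limit of functions $L_k\mu_n$ with $\mu_n$ neutral. Proposition~\ref{prop:rot}~\textit{iii)}, applied to each $\cH'$ with $\theta=1$, gives $\mathcal A+v\otimes v\subseteq\mathcal A$ for $v\notin\cH$. The subspace $\cH$ is $\sigma$-compact and hence proper, so such $v$ are dense and the inclusion holds for all $v$. A continuous PD kernel $h$ equals $\sum_iv_i\otimes v_i$ for an orthonormal basis $(v_i)$ of its RKHS, and the series converges uniformly by Dini's theorem. Hence $\bar k+nh\in\mathcal A$ for every $n$. Dividing by $n$ and letting $n\to\infty$ completes the proof.
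\end{proof}

\subsection{Derive Learning Rates}\label{sec:rates}

The sample error depends only on the capacity, so the two parts of Theorem~\ref{thm:rate} differ only in how well $V_m$ approximates $f_\rho$. When one index is finite, $V_m$ contains an interpolant of controlled norm.

\begin{proposition}\label{prop:interp}
Let $k$ be not fully indefinite, let $\cH\in\fK(k)$, and let $(\x_i)_{i\ge1}$ be dense in $X$. For all large $m$ and every $f\in\cH$, there is $f_m\in V_m$ with $f_m(\x_i)=f(\x_i)$ for $i\le m$ and $\|f_m\|_{\bar\cH}\le3\|f\|_{\bar\cH}$.
\end{proposition}
\begin{proof}
Replacing $k$ by $-k$ if necessary, assume $\dim\cH_-<\infty$. We work with the associated Hilbert structure. Let $P_-$ be the projection onto $\cH_-$, and put $J=I-2P_-$. The closed subspaces
\[
N_m=\{h\in\cH:h(\x_1)=\dots=h(\x_m)=0\}=(JV_m)^\perp
\]
decrease to $\{0\}$, so their orthogonal projections $Q_m$ tend strongly to zero. As $P_-$ has finite rank, $\|P_-Q_m\|=\|Q_mP_-\|\le1/2$ for large $m$. Then
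\[
\langle h,h\rangle_\cH=\|h\|_{\bar\cH}^2-2\|P_-h\|_{\bar\cH}^2\ge\tfrac12\|h\|_{\bar\cH}^2\qquad\text{for }h\in N_m .
\]
The Lax--Milgram lemma gives $h\in N_m$ with $\|h\|_{\bar\cH}\le2\|f\|_{\bar\cH}$ and $\langle f-h,h'\rangle_\cH=0$ for all $h'\in N_m$. Thus $J(f-h)\in N_m^\perp=JV_m$, and we take $f_m=f-h$.
\end{proof}

When both indices are infinite, we instead construct a continuous function that $V_m$ approximates slowly, and use Theorem~\ref{thm:main} to place it in an RKKS of $k$. The proof of Theorem~\ref{thm:rate} is completed in Appendix~\ref{app:rate}.

\section{Examples}\label{sec:ex}

In this section, we check the assumptions for three kernels. The first two are those of the learning rate experiment in \cite{LSH21}, and they fall on opposite sides of Table~\ref{tab}.

\subsection{The Delta-Gauss kernel}
Let $X=[0,1]^d$ and $k(\x,\x')=e^{-\|\x-\x'\|^2/\tau_1}-e^{-\|\x-\x'\|^2/\tau_2}$ with distinct $\tau_1,\tau_2>0$. Write $k(\x,\x')=\int q(\bm\xi)e^{\mathrm i\bm\xi\cdot(\x-\x')}\mathrm d\bm\xi$. The function $q$ is a difference of two Gaussian densities. It takes both signs and vanishes only on a sphere. On the real Hilbert space of all $a\in L^2(\R^d;\mathbb C)$ with $a(-\bm\xi)=\overline{a(\bm\xi)}$, put
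\[
\Lambda a(\x)=\int a(\bm\xi)|q(\bm\xi)|^{1/2}e^{\mathrm i\bm\xi\cdot\x}\,\mathrm d\bm\xi,\qquad Ja=(\sgn q)\,a .
\]
Each $\Lambda a$ extends to an entire function, so $\Lambda$ is injective. The image of the unit ball is bounded in $C^n(X)$ for every $n$, and bounded subsets of $C^n(X)$ satisfy $\log\cN=\mathcal O(\epsilon^{-d/n})$ \cite[Theorem 2.7.1]{VW96}. Hence $(\Lambda,J)$ realizes an RKKS $\cH_0$, and Assumptions~\ref{a:ex}--\ref{a:cap} hold for every $s>0$. The kernel is universal, since $L_k\mu=0$ implies $\Lambda^*\mu=|q|^{1/2}\hat\mu=0$ and thus $\mu=0$. We obtain the following consequences.
\begin{itemize}
\item Every continuous function, even a nowhere differentiable one, belongs to an RKKS of $k$ that admits all capacity exponents $s>0$.
\item Let $\alpha>d/2$, and let $\cG$ be the closure of $C_c^\infty((0,1/2)^d)$ in the Sobolev space $H^\alpha(\R^d)$. Analyticity gives $\cG\cap\cH_0=\{0\}$. So one RKKS of $k$ contains this Sobolev space with its usual inner product, and another contains it with the opposite sign.
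\item By Corollary~\ref{cor:cap}, every order $\epsilon^{-s'}$ with $s'>0$ occurs for $\log\cN(B_\cH,\epsilon)$. Thus smoothness of $k$ does not bound the capacity of an arbitrary RKKS of $k$, and the remark to this effect in \cite{LSH21} requires a suitable choice of the space.
\item Condition \eqref{eq:I} cannot be dropped. Let $\cG$ be the positive part of $\cH_0$. If $L_k\mu\in\cG$, then the entire function $\hat\mu$ vanishes on $\{q<0\}$, so $\cP_k\cap\cG=\{0\}$. However, $k-\bar g=-k_-$ is not fully indefinite, and so every RKKS of $k$ meets $\cG$ nontrivially.
\end{itemize}

\subsection{The \textit{log} and \textit{tanh} kernels}
The \textit{log} kernel $-\log(1+\|\x-\x'\|)$ is conditionally PD of order one. It therefore differs from a continuous PD kernel by a kernel of finite rank, and $\ind_-(k)\le1$. It has exactly one RKKS.

On $X=[0,1]$, we have $\tanh(xx')=\sum_{n\ge0}(-1)^nc_n(xx')^{2n+1}$ with $c_n>0$ and $\sum_nc_n=\tan1$. The pair $\Lambda a(x)=\sum_na_n\sqrt{c_n}\,x^{2n+1}$, $J=\operatorname{diag}((-1)^n)$ is a realization on $\ell^2$, so the kernel is fully indefinite. By Theorem~\ref{thm:main} and approximation by odd polynomials, a function belongs to some RKKS of this kernel if and only if it is continuous and vanishes at $0$.

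\section{Conclusion}\label{sec:con}

We have determined the intersection and the union of the RKKSs of a given kernel, together with the subspaces that they can contain or avoid. For a fully indefinite kernel, the condition $f_\rho\in\cH$ means that $f_\rho$ has finite $\ell^1$ norm if it is required in every space. If it is required in just one, it means only that $f_\rho$ is a uniform limit of kernel expansions. Learning rates for estimators in the span of the data therefore need a condition that ties the target, or the chosen space, to the kernel more closely than membership and capacity do.

\appendix

\section{Proof for the Capacity}\label{app:cap}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
By Eq.~\eqref{eq:ball} and $s'\ge s$, it suffices to find an RKHS $\cG\subseteq\cC_k$ with $\cG\cap\cH_0=\{0\}$ and $\log\cN(B_\cG,\epsilon)\asymp\epsilon^{-s'}$.

\noindent{\bf Step 1: Prescribed covering numbers.}
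Since $\cC_k$ has infinite dimension, Dvoretzky's theorem \cite{Dvo61} gives linear maps $T_j:\R^{2^j}\to\cC_k$ with $\|c\|_2\le\|T_jc\|_\infty\le2\|c\|_2$. On the Hilbert sum $F=\bigoplus_{j\ge1}\R^{2^j}$, define the compact operator $\Gamma_0c=\sum_j2^{-j/s'}T_jc_j$. The $n$-th block shows that $\Gamma_0B_F$ contains $2^{2^n}$ points at mutual distance at least $2^{-n/s'}/2$.

For the upper bound, the blocks $j>n$ contribute $\mathcal O(2^{-n/s'})$ in norm. Cover the image of each block $j\le n$ with radius $2^{-n/s'}2^{j-n}$. This yields a cover of $\Gamma_0B_F$ with radius $\mathcal O(2^{-n/s'})$ and logarithmic cardinality at most
\[
\sum_{j\le n}2^j\log\big(1+4\cdot2^{(n-j)(1+1/s')}\big)=\mathcal O(2^n).
\]
Hence $\log\cN(\Gamma_0B_F,\epsilon)\asymp\epsilon^{-s'}$.

\noindent{\bf Step 2: Moving the range off $\cH_0$.}
Let $(b_n)_{n\ge1}$ visit every point of a countable dense subset of $B_F$ infinitely often, and put $\epsilon_n=1/n!$. Suppose that a compact operator $\Gamma_{n-1}:F\to\cC_k$ is given. The compact set $Q=B_{\cH_0}\cup\Gamma_{n-1}B_F$ lies within $\epsilon_n/n$ of a finite-dimensional subspace $Y\subset\cC_k$. Choose $h_n\in\cC_k$ with $\|h_n\|_\infty=\operatorname{dist}(h_n,Y)=\epsilon_n$. By the Hahn--Banach theorem, some $\mu_n\in\cM(X)$ vanishes on $Y$ and satisfies $\mu_n(h_n)=1$ and $\|\mu_n\|=1/\epsilon_n$. Then $|\mu_n(f)|\le1/n$ for $f\in Q$. Put $\Gamma_n=\Gamma_{n-1}+\langle\cdot,b_n\rangle h_n$, so that $\|\Gamma_n^*\mu_n-b_n\|\le1/n$.

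The limit $\Gamma=\lim\Gamma_n$ satisfies $\|\Gamma-\Gamma_n\|\le\sum_{l>n}1/l!\le\epsilon_n/n$, and hence $\|\Gamma^*\mu_n-b_n\|\le2/n$. If $\Gamma b=f\in\cH_0$, then $|\langle b,b_n\rangle|\le(\|f\|_{\bar\cH_0}+2\|b\|)/n$ for all $n$, which forces $b=0$. So $\Gamma$ is injective, and the RKHS $\cG=\Gamma F$ meets $\cH_0$ only in $0$. As in Step 3 of Proposition~\ref{prop:excl}, the symmetric set $Z=(\Gamma-\Gamma_0)B_F$ is negligible. Since $B_\cG\subseteq\Gamma_0B_F+Z$ and $\Gamma_0B_F\subseteq B_\cG+Z$, we get $\log\cN(B_\cG,\epsilon)\asymp\epsilon^{-s'}$.
\end{proof}

\section{Proof for Learning Rates}\label{app:rate}

We first bound the sample error by the usual covering argument \cite{CZ07}.

\begin{lemma}\label{lem:sample}
Let $\cH$ admit the capacity exponent $s$, and let $\lambda=m^{-1/(1+s)}$. Suppose that, almost surely, estimators $\hat f_m\in\cH$ satisfy $\Ez(\hat f_m)+\lambda\|\hat f_m\|_{\bar\cH}^2\le\Ez(f_\rho)+C_0\lambda$ for all large $m$. Then $\|\pi_M(\hat f_m)-f_\rho\|_\rho^2=\mathcal O(\lambda)$ almost surely.
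\end{lemma}
\begin{proof}
For $h\in C(X)$, put $\xi_h=(\pi_M(h)(\x)-y)^2-(f_\rho(\x)-y)^2$, and let $\mathbb E_{\bm z}$ denote the sample mean. We have
\[
\mathbb E\xi_h=\|\pi_M(h)-f_\rho\|_\rho^2,\quad|\xi_h|\le4M^2,\quad\mathbb E\xi_h^2\le16M^2\,\mathbb E\xi_h,\quad|\xi_h-\xi_{h'}|\le4M\|h-h'\|_\infty .
\]
Bernstein's inequality at the level $(\mathbb E\xi_h+\epsilon)/2$ gives
\[
\operatorname{Prob}\{\mathbb E\xi_h>2\mathbb E_{\bm z}\xi_h+\epsilon\}\le\exp\big(-m\epsilon/(140M^2)\big).
\]
Let $A=140M^2(C_s+1)$. For each integer $R\ge1$, apply this bound with $\epsilon=A\lambda R$ to an $\epsilon$-net of $RB_\cH$. The net has logarithmic cardinality at most $C_s\lambda^{-s}=C_sm\lambda$, so the probability of a failure is at most $e^{-Rm\lambda}$. This is summable over $R$ and $m$. By the Borel--Cantelli lemma, almost surely for all large $m$ and all $f\in\cH$,
\[
\mathbb E\xi_f\le2\mathbb E_{\bm z}\xi_f+(1+12M)A\lambda(1+\|f\|_{\bar\cH}).
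\]
Clipping does not increase $\Ez$, so $\mathbb E_{\bm z}\xi_{\hat f_m}\le\lambda(C_0-t^2)$ with $t=\|\hat f_m\|_{\bar\cH}$. The claim follows because $2(C_0-t^2)+(1+12M)A(1+t)$ is bounded above in $t$.
\end{proof}

The lower bound below is a gliding hump construction, in the manner of the classical slow-rate theorems \cite[Chapter 3]{GKKW02}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\textit{i)} By Proposition~\ref{prop:unique}, $\cH$ admits the capacity exponent $s$. The sample is almost surely dense in $X$. The interpolant of $f_\rho$ in Proposition~\ref{prop:interp} is feasible in problem~\eqref{eq:est}, since $|f_\rho(\x_i)|\le M\le r$. Hence Lemma~\ref{lem:sample} applies with $C_0=9\|f_\rho\|_{\bar\cH}^2$.

\textit{ii)} As $\rho_X$ has no atoms, $L^2_{\rho_X}$ contains an orthonormal sequence of functions with values $\pm1$. Approximating them in $L^2_{\rho_X}$, we obtain $\varphi_n\in C(X)$ with $\|\varphi_n\|_\infty\le1$, $\|\varphi_n\|_\rho^2\ge3/4$, and $\varphi_n\to0$ weakly. Choose $m_1<m_2<\cdots$ such that $\omega_m\le(8^{-j}/4)^2$ for $m\ge m_j$, and put
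\[
W_j=\pi_M(V_{m_{j+1}})\cup jB_{\cH_0},\qquad S_j(\varphi)=\sup_{h\in W_j}|\langle h,\varphi\rangle_\rho| .
\]
The variable $S_j(\varphi)$ is measurable, because rational coefficients suffice in $V_{m_{j+1}}$. For each sample, the clipped functions of a finite-dimensional space form a uniformly bounded VC-subgraph class, and such a class is totally bounded in $L^2_{\rho_X}$ \cite[Lemmas 2.6.15, 2.6.18 and Theorem 2.6.7]{VW96}. So $W_j$ is totally bounded. Therefore $S_j(\varphi_n)\to0$ as $n\to\infty$ for every sample, and hence in probability. We can thus choose $\psi_1,\psi_2,\dots$ successively among the $\varphi_n$ so that
\[
\Big|\Big\langle\sum_{i<j}8^{-i}\psi_i,\psi_j\Big\rangle_\rho\Big|\le8^{-j-1},\qquad
\operatorname{Prob}\{S_j(\psi_j)>8^{-j-1}\}\le2^{-j}.
\]
Set $f_\rho=\sum_{j\ge1}8^{-j}\psi_j$. This function is deterministic and continuous, and $\|f_\rho\|_\infty\le1/7$. By the Borel--Cantelli lemma, almost surely for all large $j$ and all $h\in W_j$,
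\begin{equation}\label{eq:hump}
\|f_\rho-h\|_\rho\ge\langle f_\rho-h,\psi_j\rangle_\rho\ge8^{-j}\Big(\frac34-\frac18-\frac17-\frac18\Big)\ge\frac{8^{-j}}4 .
\end{equation}
For $m_j\le m<m_{j+1}$ we have $\pi_M(V_m)\subseteq W_j$, which proves the lower bound.

Eq.~\eqref{eq:hump} also shows that $f_\rho\notin jB_{\cH_0}$ for all large $j$. Hence $f_\rho\notin\cH_0$, and universality gives $f_\rho\in\cC_k\setminus\cP_k$. Theorem~\ref{thm:main} with $t=1$ supplies the space $\cH$. Finally, the minimizer over the whole of $\cH$ satisfies the hypothesis of Lemma~\ref{lem:sample} with $C_0=1$, by comparison with $f_\rho$.
\end{proof}

\end{document}
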